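# A convexity proof of the asymptotic properties of the Poisson spatial scan statistic on a fixed map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lin established two properties of the Poisson spatial scan statistic when there is one true cluster, the map and the cluster candidates are fixed, and the at-risk populations grow at comparable rates. Under a fixed alternative, the detected cluster is consistent if the true cluster is a candidate and its complement is not. Under a local alternative, twice the logarithm of the statistic converges in distribution to the maximum of a squared Gaussian field. We give short proofs of both theorems by writing the loglikelihood ratio as a gap in Jensen's inequality. Convexity places this gap between two multiples of a squared linear statistic, simultaneously for all candidates. The Gaussian limit then follows from the normal approximation to the Poisson distribution, without expanding the likelihood.

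*Keywords:* asymptotic distribution; consistency; Gaussian random field; Jensen's inequality; spatial scan statistics

## 1. Introduction

The spatial scan test looks for a region whose disease rate differs from the rate elsewhere. It goes back to the one-dimensional scan of Naus [6], and its likelihood ratio form is due to Kulldorff [4]. Gaussian field approximations for case-control data were developed by Rabinowitz [8] and Chan [1], and regimes with a growing number of windows were studied in [9,12]. Zhang and Lin [13] considered Poisson counts on a fixed map. Their main results are a consistency theorem and a limit theorem under local alternatives. We know of no other published proof of these two theorems.

The limit theorem in [13] rests on three lemmas. The first expands the null and alternative loglikelihoods, the second reduces their difference to a square, and the third obtains joint normality from M-estimation theory, whose conditions are not verified there. The usual textbook argument for a likelihood ratio (see [11], Chapter 16) also expands the likelihood and controls a stochastic remainder. We replace the expansion by one deterministic inequality, which holds for every sample with positive counts. It passes directly to the maximum and covers the two-sided and one-sided tests together.

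The ingredients are classical. Bounding a Jensen gap by the extremes of the second derivative is due to Hölder [2]; see [10], Chapter 6, for the device of subtracting a quadratic, and [5] for refinements. The quadratic statistic in our inequality appears in [13], and is a case of the Gaussian scan score of Neill [7] (see also [3]). Strict convexity also underlies the consistency proof in [13], through the information inequality. Our contribution is the shorter route from these ingredients to the theorems.

Let $S=\{1,\dots,m\}$ index the spatial units, let $n_i>0$ be the at-risk population of unit $i$, and write $\bar C=S\setminus C$. The true cluster $C_T$ is a nonempty proper subset of $S$. The counts are independent, with

$$
Y_i\sim\operatorname{Poisson}(n_i\lambda_i),\qquad
\lambda_i=\begin{cases}\theta_T,& i\in C_T,\\ \theta,& i\notin C_T.\end{cases}
$$

For nonempty $C\subseteq S$, put $Y_C=\sum_{i\in C}Y_i$ and $n_C=\sum_{i\in C}n_i$. The observed rates are $X_i=Y_i/n_i$ and $X_C=Y_C/n_C$.

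Let $\mathcal C$ be the collection of cluster candidates, which need not contain $C_T$. For $C\in\mathcal C$, the model with rate $u$ inside $C$ and rate $v$ outside has loglikelihood

$$
Y_C\log u-n_Cu+Y_{\bar C}\log v-n_{\bar C}v,
$$

up to a term free of $C$, $u$ and $v$. This is maximized at $(u,v)=(X_C,X_{\bar C})$, and under $H_0:u=v$ at $u=v=X_S$. Put $f(x)=x\log x$, with $f(0)=0$. The linear terms cancel on substitution, so the likelihood ratio $\Lambda_C$ satisfies

$$
\log\Lambda_C=n_Cf(X_C)+n_{\bar C}f(X_{\bar C})-n_Sf(X_S). \tag{1.1}
$$

Since $X_S$ is the weighted mean of $X_C$ and $X_{\bar C}$, this is a Jensen gap. In particular, $\Lambda_C\ge1$.

The *score* of $C$ in the two-sided test is $\Lambda_C$. In the hot-spot test ($H_1:u>v$), it is $\Lambda_C$ if $X_C>X_{\bar C}$ and $1$ otherwise. Indeed, by concavity, the constrained supremum is reached on the line $u=v$ when the unconstrained maximizer violates the constraint. The cool-spot test ($H_1:u<v$) reverses the inequality. In each test, the scan statistic $\Lambda$ is the largest score, and the detected cluster $\hat C$ is any candidate attaining it.

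Under the regularity conditions of Section 2, we prove the following.

- Under a fixed alternative, the two-sided test asymptotically selects a maximizer of an explicit criterion. If $C_T\in\mathcal C$, the only maximizer is $C_T$.
- Under a local alternative, $2\log\Lambda$ converges in distribution to the maximum over $\mathcal C$ of a squared Gaussian field, or of its squared positive or negative part. This holds whether or not $C_T\in\mathcal C$.

Section 2 contains the statements and proofs, Section 3 illustrates the inequality on published data, and Section 4 concludes.

## 2. Main result

All limits are taken as $t=\min_i n_i\to\infty$. We use the following conditions.

(a) The rate $\theta>0$ is fixed, and $\theta_T>0$.

(b) For each $i$, $n_i/t\to\eta_i\in(0,\infty)$. We write $\eta_C=\sum_{i\in C}\eta_i$.

(c) The collection $\mathcal C$ is fixed and nonempty. It contains neither $\varnothing$ nor $S$, and it contains no set together with its complement.

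(d) The number $m$ and the set $C_T$ are fixed.

(e) One of the following holds:

- (e1) $\theta_T\to\theta^*$ for some $\theta^*\in[0,\infty)$ with $\theta^*\ne\theta$;
- (e2) $\gamma_t=\sqrt t\,(\theta_T-\theta)/\theta\to\gamma$ for some $\gamma\in\mathbb R$.

These are the conditions of [13], with both signs allowed in (e) and with $\gamma=0$ included. Whenever $\lambda_i$ converges, $X_i$ converges in probability to the same limit by Chebyshev's inequality, because $EX_i=\lambda_i$ and $\operatorname{Var}X_i=\lambda_i/n_i\to0$.

Besides Jensen's and the Cauchy–Schwarz inequalities, we use the continuous mapping theorem, Slutsky's lemma ([11], Chapter 2), and the fact that

$$
(Y-\nu)/\sqrt\nu\xrightarrow{D}N(0,1)\quad\text{if } Y\sim\operatorname{Poisson}(\nu)\text{ and }\nu\to\infty. \tag{2.1}
$$

### 2.1. Consistency

Under (e1), let $\lambda_i^*=\lim\lambda_i$ and $\lambda_C^*=\sum_{i\in C}\eta_i\lambda_i^*/\eta_C$. Define

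$$
A(C)=\eta_Cf(\lambda_C^*)+\eta_{\bar C}f(\lambda_{\bar C}^*),
$$

and let $\mathcal M$ be the set of maximizers of $A$ over $\mathcal C$.

**Theorem 2.1.** *Assume* (a)–(d) *and* (e1). *In the two-sided test, $P(\hat C\in\mathcal M)\to1$. If $C_T\in\mathcal C$, then $\mathcal M=\{C_T\}$, so that $P(\hat C=C_T)\to1$. If $C_T\notin\mathcal C$, then $\hat C$ is inconsistent.*

**Proof.** By (1.1) and the continuity of $f$ on $[0,\infty)$,

$$
t^{-1}(\log\Lambda_C-\log\Lambda_D)\xrightarrow{P}A(C)-A(D),\qquad C,D\in\mathcal C.
$$

As $\mathcal C$ is finite, with probability tending to one every member of $\mathcal M$ has a strictly larger score than every other candidate. This proves the first assertion.

Jensen's inequality, applied on $C$ and on $\bar C$, gives

$$
A(C)\le\sum_{i\in S}\eta_if(\lambda_i^*).
$$

Since $f$ is strictly convex, equality holds exactly when $\lambda_i^*$ is constant on $C$ and constant on $\bar C$. Because $\theta^*\ne\theta$, this means $C=C_T$ or $C=\bar C_T$. If $C_T\in\mathcal C$, condition (c) excludes $\bar C_T$, so $\mathcal M=\{C_T\}$. If $C_T\notin\mathcal C$, then $\hat C$ never equals $C_T$. □

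The criterion in [13] is written $a_C(\theta_{0C},\theta_{1C})$. It is the expected loglikelihood of independent $\operatorname{Poisson}(n_i\lambda_i/t)$ counts under the model for $C$, evaluated at $u=EX_C$ and $v=EX_{\bar C}$. The substitution that gave (1.1) shows that it equals

$$
t^{-1}\{n_Cf(EX_C)+n_{\bar C}f(EX_{\bar C})\}
$$

plus a term free of $C$. The displayed quantity tends to $A(C)$. Thus $\hat C$ asymptotically maximizes that criterion, as asserted in Theorem 2.1 of [13].

**Corollary 2.1.** *Assume* (a)–(d), (e1) *and $C_T\in\mathcal C$. Then $P(\hat C=C_T)\to1$ in the hot-spot test if $\theta^*>\theta$, and in the cool-spot test if $\theta^*<\theta$.*

**Proof.** With probability tending to one, $X_{C_T}-X_{\bar C_T}$ has the sign of $\theta^*-\theta$, and $C_T$ has the strictly largest two-sided score. Passing to the matching one-sided test then preserves the score of $C_T$ and increases no other score. □

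### 2.2. Asymptotic distributions under local alternative

For a candidate $C$, put

$$
T_C=\frac{X_C-X_{\bar C}}{\sqrt{1/n_C+1/n_{\bar C}}}.
$$

**Lemma 2.1.** *If $X_C$ and $X_{\bar C}$ lie in an interval $[L,U]$ with $L>0$, then*

$$
\frac{T_C^2}{U}\le2\log\Lambda_C\le\frac{T_C^2}{L}. \tag{2.2}
$$

**Proof.** The functional

$$
J(g)=n_Cg(X_C)+n_{\bar C}g(X_{\bar C})-n_Sg(X_S)
$$

is linear in $g$, and is nonnegative when $g$ is convex on $[L,U]$. We have $J(f)=\log\Lambda_C$ and

$$
J(x^2)=\frac{n_Cn_{\bar C}}{n_S}(X_C-X_{\bar C})^2=T_C^2.
$$

Since $f''(x)=1/x$, both $2f(x)-x^2/U$ and $x^2/L-2f(x)$ are convex on $[L,U]$. Applying $J$ to these two functions gives (2.2). □

To describe the limit, write $\langle g,h\rangle=\sum_i\eta_ig_ih_i$ for vectors in $\mathbb R^m$. Let $1_C$ be the indicator vector of $C$, and put $h_C=1_C/\eta_C-1_{\bar C}/\eta_{\bar C}$. Then

$$
\sigma_{CD}:=\langle h_C,h_D\rangle
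=\frac{\eta_{C\cap D}}{\eta_C\eta_D}-\frac{\eta_{C\cap\bar D}}{\eta_C\eta_{\bar D}}-\frac{\eta_{\bar C\cap D}}{\eta_{\bar C}\eta_D}+\frac{\eta_{\bar C\cap\bar D}}{\eta_{\bar C}\eta_{\bar D}},
$$

and $\sigma_{CC}=1/\eta_C+1/\eta_{\bar C}$. Let $(Z_C)_{C\in\mathcal C}$ be a Gaussian vector, possibly degenerate, with means and covariances

$$
\mu_C=\frac{\gamma\sqrt\theta}{\sqrt{\sigma_{CC}}}\left(\frac{\eta_{C_T\cap C}}{\eta_C}-\frac{\eta_{C_T\cap\bar C}}{\eta_{\bar C}}\right),
\qquad
r_{CD}=\frac{\sigma_{CD}}{\sqrt{\sigma_{CC}\sigma_{DD}}}. \tag{2.3}
$$

These are formulas (2.10) and (2.11) of [13]. The bracket in $\mu_C$ equals $\langle h_C,1_{C_T}\rangle$.

**Theorem 2.2.** *Assume* (a)–(d) *and* (e2). *Whether or not $C_T\in\mathcal C$,*

$$
2\log\Lambda\xrightarrow{D}\max_{C\in\mathcal C}\psi(Z_C)^2,
$$

*where* (i) *$\psi(z)=|z|$ for the two-sided test,* (ii) *$\psi(z)=\max(z,0)$ for the hot-spot test, and* (iii) *$\psi(z)=\max(-z,0)$ for the cool-spot test.*

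**Proof.** Take $L=\min_iX_i$ and $U=\max_iX_i$. Both tend to $\theta>0$ in probability, and $[L,U]$ contains every $X_C$ and $X_{\bar C}$. A one-sided test sets the log score to zero when $\psi(T_C)=0$ and otherwise leaves it unchanged. Hence, on the event $L>0$, Lemma 2.1 gives for all three tests

$$
\frac{Q}{U}\le2\log\Lambda\le\frac{Q}{L},\qquad Q=\max_{C\in\mathcal C}\psi(T_C)^2. \tag{2.4}
$$

By Slutsky's lemma, it suffices to find the limit of $Q/\theta$.

Put $W_i=\sqrt{t/\theta}\,(X_i-\theta)$, so that

$$
W_i=\sqrt{\frac{t\lambda_i}{n_i\theta}}\;\frac{Y_i-n_i\lambda_i}{\sqrt{n_i\lambda_i}}+\gamma_t\sqrt\theta\,1_{C_T}(i). \tag{2.5}
$$

By (2.1) and independence, $W\xrightarrow{D}G$, where $G$ has independent coordinates $G_i\sim N(\gamma\sqrt\theta\,1_{C_T}(i),\,1/\eta_i)$. Moreover,

$$
\frac{T_C}{\sqrt\theta}=\frac{\sum_{i\in C}n_iW_i/n_C-\sum_{i\notin C}n_iW_i/n_{\bar C}}{\sqrt{t/n_C+t/n_{\bar C}}} \tag{2.6}
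$$

is linear in $W$, with coefficients that converge by (b). Therefore $T_C/\sqrt\theta\xrightarrow{D}\langle h_C,G\rangle/\sqrt{\sigma_{CC}}$, jointly in $C$. This limit is Gaussian with the moments (2.3), because

$$
E\langle h_C,G\rangle=\gamma\sqrt\theta\,\langle h_C,1_{C_T}\rangle,\qquad
\operatorname{Cov}(\langle h_C,G\rangle,\langle h_D,G\rangle)=\langle h_C,h_D\rangle.
$$

The continuous mapping theorem gives $Q/\theta\xrightarrow{D}\max_{C}\psi(Z_C)^2$. □

The same lemma gives consistency for alternatives between (e1) and (e2).

**Corollary 2.2.** *Assume* (a)–(d) *and $C_T\in\mathcal C$. If $|\gamma_t|\to\infty$ and $\gamma_t/\sqrt t\to0$, then $P(\hat C=C_T)\to1$ in the two-sided test. The same holds in the hot-spot test if $\gamma_t\to+\infty$, and in the cool-spot test if $\gamma_t\to-\infty$.*

**Proof.** Again $L,U\xrightarrow{P}\theta$, and (2.5) gives $W/(\gamma_t\sqrt\theta)\xrightarrow{P}1_{C_T}$. By (2.6) and (2.2),

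$$
\frac{2\log\Lambda_C}{\gamma_t^2\theta}\xrightarrow{P}\frac{\langle h_C,1_{C_T}\rangle^2}{\sigma_{CC}}=\frac{r_{CC_T}^2}{\sigma_{C_TC_T}}.
$$

The equality holds because $h_{C_T}-\sigma_{C_TC_T}1_{C_T}$ is a constant vector and $h_C$ is orthogonal to constants. By the Cauchy–Schwarz inequality, $r_{CC_T}^2\le1$. Equality requires $h_C$ to be proportional to $h_{C_T}$, that is, $C=C_T$ or $C=\bar C_T$. By (c), the limit is uniquely maximized over $\mathcal C$ at $C_T$.

Finally, (2.6) shows that $T_{C_T}/\gamma_t$ has a positive limit in probability. The one-sided statements follow as in Corollary 2.1. □

**Corollary 2.3.** *Assume* (a)–(d) *and $\theta_T=\theta$. Then $2\log\Lambda\xrightarrow{D}\max_{C}\psi(Z_C)^2$, where $Z$ is centered with covariances $r_{CD}$. This limit does not depend on $\theta$.*

**Proof.** Take $\gamma=0$ in Theorem 2.2. □

## 3. Case study

Lemma 2.1 can be checked on the Texas lung cancer totals reported in [13]; the proofs do not depend on this check. The primary cluster has $12\,901$ cases in a population of $2\,762\,316$, and the state has $63\,651$ cases in a population of $22\,811\,128$. Thus $X_C\approx0.004670$, $X_{\bar C}\approx0.002531$ and $T_C^2\approx11.108$. With $L=X_{\bar C}$ and $U=X_C$, inequality (2.2) gives

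$$
2378<2\log\Lambda_C<4389,
$$

and the reported value is $3401.2$. The ratio of the two bounds is the ratio of the observed rates. It is about $1.85$ for this strong cluster, whereas under a local alternative it tends to one in probability.

## 4. Conclusion

We have proved Theorems 2.1 and 2.2 of [13], together with their Corollaries 2.1–2.3, without using any lemma of that paper. Their Corollary 2.4, which compares the power for two different true clusters, is not needed for either theorem and is not claimed here.

Both theorems come from the Jensen gap (1.1). Strict convexity of $x\log x$ identifies the true cluster, and comparison of $x\log x$ with $x^2$ identifies the limiting distribution. Since (2.4) is deterministic, the Poisson assumption enters the proof of Theorem 2.2 only through the convergence of $W$. Under (a)–(d), for any nonnegative counts such that $W$ converges in distribution to a random vector $G$, the same proof gives the limit with $Z_C=\langle h_C,G\rangle/\sqrt{\sigma_{CC}}$.
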